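# Hidden symmetries and optimal compression for radial neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A radial neural network can be compressed without loss by factoring out orthogonal changes of basis in its hidden layers. We ask whether any continuous redundancy survives this compression, and answer the question for every analytic activation $v\mapsto\phi(|v|^2)v$. Generically none does, at any depth and for any hidden widths of at least two, unless $\phi$ is an exponential, $\phi$ is a power of an affine function, or $s$ is a polynomial of degree at most two in $1/\phi(s)$. These activations do have hidden symmetries, which we construct and, outside one degenerate family, count exactly. For example, a wide RMSNorm network with $L$ hidden layers has $L(L+1)/2$ of them. For the squashing function and the shifted ReLU we also prove a global result: a generic compressed network embeds isometrically in every network of no greater depth that computes the same function.

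## 1 Introduction

Ganev, van Laarhoven and Walters (2021) study networks whose activation rescales a whole hidden layer according to its norm:
$$\rho:\mathbb R^n\to\mathbb R^n,\qquad v\mapsto\phi(|v|^2)\,v. \tag{1}$$
Since $\rho$ commutes with orthogonal maps, each hidden layer can be rotated freely. They use this freedom to make the weight matrices triangular, one QR decomposition at a time. The result is a narrower network with the same feedforward function.

That algorithm treats all $\phi$ alike, so it is natural to ask: *for which activations is it the best possible lossless compression?*

One might expect further redundancy only when $\rho$ has a further equivariance, such as homogeneity. This is false. The softsign activation $v\mapsto v/(1+|v|)$ is not homogeneous, yet its compressed networks have a number of redundant parameters that grows quadratically with depth. The reason is that their hidden features lie on quadric hypersurfaces. The next layer computes a squared norm, which is a quadratic polynomial in these features, and adding the equation of a quadric to that polynomial changes nothing.

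Our first set of results shows that there are only two sources of additional symmetry: the one just described, and a scaling property of $\phi$. Our second set of results turns this classification into lower bounds for compression. In summary:

- *Hidden symmetries are classified.* We determine exactly which analytic radial activations have them (Theorem 3).
- *Hidden symmetries can be counted.* For the compressions of wide networks, we find their number for all analytic activations except those with $\phi$ or $1/\phi$ affine (Theorem 3).
- *QR compression is otherwise optimal.* None of the entries it outputs can be dispensed with, whatever locally Lipschitz decoder is used (Corollary 5).
- *The compressed network is canonical.* For the squashing function and the shifted ReLU, it is generically the unique minimal network computing its function (Theorem 7).

## 2 Related work

**Radial rescaling activations.** The squashing function comes from capsule networks (Sabour et al., 2017), and RMSNorm (Zhang and Sennrich, 2019) is also of the form (1). The closest work to ours is Ganev et al. (2021), whose compression theorem we recall below. Bird (2026) uses singular value decompositions to remove asymptotically half of the parameters of a constant-width radial network. Both results are upper bounds. We know of no earlier lower bound or identifiability theorem for these networks.

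**Parameter symmetries.** Zhao et al. (2025) survey known symmetries, including the orthogonal ones of radial networks, and discuss the general question of when a list of symmetries is complete. The term *hidden symmetry* is taken from Grigsby et al. (2023). The scale invariance of normalization layers is well known (Kunin et al., 2021), and is the simplest case of our scaling symmetries.

**Identifiability.** Results for pointwise activations cover tanh networks (Sussmann, 1992; Fefferman, 1994; Vlačić and Bölcskei, 2020), ReLU networks (Grillo and Montúfar, 2026) and polynomial networks (Usevich et al., 2025; Shahverdi et al., 2025). They recover individual neurons, which a radial layer does not have.

**Methods.** Reading a network from its complex singularities goes back to Fefferman (1994). Measuring a function space by a Jacobian rank is standard (Kileel et al., 2019). Descending a curve to the constants of a derivation is a classical device of differential algebra (Buium, 1986). Theorem 7 is analogous to the uniqueness of minimal realizations of linear systems (Kalman, 1963).

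## 3 Radial neural networks

Fix widths $\mathbf n=(n_0,\dots,n_{L+1})$, so that there are $L$ hidden layers. The network with parameters $\theta=(W_i,b_i)_{i=1}^{L+1}$ computes
$$y_0=x,\qquad z_i=W_iy_{i-1}+b_i,\qquad s_i=|z_i|^2,\qquad y_i=\phi(s_i)z_i\qquad(1\le i\le L),$$
and outputs $F_\theta=W_{L+1}y_L+b_{L+1}$. We write $M_i=[\,b_i\ \ W_i\,]$, so that $z_i=M_i(1,y_{i-1})$.

Throughout, $\phi$ is real-analytic and not identically zero on an open interval $J\subseteq(0,\infty)$. An input is *regular* if $s_i\in J$ for all $i$. Let $\Theta(\mathbf n)$ be the open set of parameters that have a regular input. "Almost every" refers to Lebesgue measure on this set. If $J=(0,\infty)$, its complement is null.

The group $O(n_1)\times\dots\times O(n_L)$ acts by $W_i\mapsto Q_iW_iQ_{i-1}^{-1}$ and $b_i\mapsto Q_ib_i$, where $Q_0$ and $Q_{L+1}$ are identities. The action preserves $F_\theta$.

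The *reduced widths* are $n_i^{\rm red}=\min(n_i,n^{\rm red}_{i-1}+1)$ for $1\le i\le L$, with input and output widths unchanged. We call $\mathbf n$ *reduced* if $\mathbf n=\mathbf n^{\rm red}$, and *expanding* if $n_i=n_0+i$ for $1\le i\le L$. Every sufficiently wide architecture reduces to an expanding one.

**Theorem 1 (Ganev et al., 2021).** *Iterated QR decompositions turn any network of widths $\mathbf n$ into a network of widths $\mathbf n^{\rm red}$ with the same feedforward function, in which $M_1,\dots,M_L$ are upper triangular.*

Their construction also preserves each $s_i$. The compressed network has $d(\mathbf n^{\rm red})$ free entries, where for reduced widths
$$d(\mathbf n)=\sum_{i=1}^{L+1}n_i(n_{i-1}+1)-\sum_{i=1}^L\binom{n_i}{2}.$$

## 4 Hidden symmetries

For a direction $\dot\theta$ in parameter space, a dot denotes the derivative in that direction. Let $\mathbf n$ be reduced and let $U$ be a nonempty open set of regular inputs. The space $\{\dot\theta:\dot F=0\text{ on }U\}$ contains the tangent space to the orbit of $\theta$. The dimension $\nu(\theta,U)$ of the quotient is the *number of hidden symmetries*.

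When $M_1,\dots,M_L$ have full row rank, the stabilizer of $\theta$ is trivial. The derivative of $\theta\mapsto F_\theta|_U$ then has rank $d(\mathbf n)-\nu$.

**Definition 2.** The activation is

- *scaling* if $(\alpha_0+\alpha_1s)\phi'(s)=\gamma\phi(s)$ on $J$, for constants with $(\alpha_0,\alpha_1)\ne0$;
- *conic* if $s=\beta_0+\beta_1/\phi(s)+\beta_2/\phi(s)^2$ on $J$, for constants $\beta_j$;
- *degenerate* if $\phi$ or $1/\phi$ is affine on $J$.

Up to a constant factor, the scaling activations are the exponentials and the powers of affine functions. They include the degenerate ones. Set $\varepsilon_{\rm sc}=1$ if $\phi$ is scaling and $0$ otherwise, and define $\varepsilon_{\rm con}$ likewise.

**Theorem 3 (Classification).** *Let $\mathbf n$ be reduced, with all hidden widths at least $2$. For almost every $\theta\in\Theta(\mathbf n)$ and every nonempty open set $U$ of regular inputs:*

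1. *If $\phi$ is not degenerate, then*
$$\nu(\theta,U)\le\varepsilon_{\rm sc}L+\varepsilon_{\rm con}\binom L2,$$
*with equality when $\mathbf n$ is expanding.*
2. *If $\phi$ is degenerate and $\mathbf n$ is expanding, then $\nu(\theta,U)\ge L$.*

*Hence generic networks of all these architectures have no hidden symmetries if and only if $\phi$ is neither scaling nor conic.*

In particular, the single architecture $(1,2,3,1)$ decides the matter for all the others.

**Example 4.** For expanding widths, the theorem gives the following counts.

| Activation | $\phi(s)$ | Type | $\nu$ |
|---|---|---|---|
| Squashing | $\sqrt s/(1+s)$ | neither | $0$ |
| Shifted ReLU, $t\neq0$ | $\max(0,1-t/\sqrt s)$ | neither | $0$ |
| Radial tanh | $\tanh(\sqrt s)/\sqrt s$ | neither | $0$ |
| Radial sigmoid | $1/\big(\sqrt s\,(1+e^{-\sqrt s})\big)$ | neither | $0$ |
| Gaussian | $e^{-s}$ | scaling | $L$ |
| Softsign | $1/(1+\sqrt s)$ | conic | $\binom L2$ |
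| RMSNorm, $\epsilon\ge0$ | $(s+\epsilon)^{-1/2}$ | both | $\binom{L+1}2$ |

For the shifted ReLU, $J$ is the interval on which $\phi>0$. In the other cases $J=(0,\infty)$.

We outline the proof, which appears in Appendices B and C. A scalar output has the form $F=f\,\phi(s_L)+c$, where $f$ is the output of a network with one layer fewer. The main step shows that $\dot F=0$ forces $\dot f=\dot s_L=0$, up to scaling symmetries.

If $\phi'/\phi$ is not rational, we magnify the input near a point, which makes the earlier layers look polynomial and separates them from $\phi$. If $\phi'/\phi$ is rational, we count zeros and poles on an algebraic curve, using that $s_L$ has twice as many poles as $f$. Induction applied to $f$ then deals with the earlier layers. Finally, $s_L$ determines $M_L^TM_L$ up to quadrics that vanish on the hidden features, and such quadrics exist only for conic activations.

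## 5 Optimality of model compression

### 5.1 The number of parameters

**Corollary 5.** *Suppose that $\phi$ is neither scaling nor conic, and let $\mathbf n$ have hidden widths at least $2$.*

1. *Let $(H_\xi)_{\xi\in\mathbb R^p}$ be any family of functions such that $\xi\mapsto H_\xi(x)$ is locally Lipschitz for each $x$. If $p<d(\mathbf n^{\rm red})$, then for almost every $\theta\in\Theta(\mathbf n)$ the function $F_\theta$ is not in the family.*
2. *Suppose that $\rho$ is locally Lipschitz. For almost every $\theta\in\Theta(\mathbf n)$, no network with the same activation and depth, and with widths $\mathbf n'\le\mathbf n^{\rm red}$, $\mathbf n'\ne\mathbf n^{\rm red}$, computes $F_\theta$.*

**Example 6.** Ganev et al. compress the widths $(1,8,16,8,1)$, with 305 parameters, to $(1,2,3,4,1)$. The output has 24 free entries. All 24 are needed for the squashing function, whereas for RMSNorm the generic rank is 18.

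If all widths are equal, then $d(\mathbf n)$ exceeds half the number of parameters. So for radial tanh, the asymptotic factor of one half obtained by Bird (2026) cannot be improved.

### 5.2 Uniqueness of the compressed network

Counting dimensions does not exclude a second, distant representation of the same function. Nor does it exclude narrowing one layer while widening others. We rule out both for two standard activations.

**Theorem 7 (Minimal realization).** *Let $\rho$ be the squashing function or a shifted ReLU with nonzero shift, and let $\mathbf n$ have hidden widths at least $2$. For almost every $\theta\in\Theta(\mathbf n)$, the following holds.*

*Let $\theta'$ be any network with the same activation, $L'\le L$ hidden layers and arbitrary widths $\mathbf n'$. Suppose that $F_{\theta'}=F_\theta$ on a nonempty open set of regular inputs of $\theta$. Then $L'=L$, and there are linear isometric embeddings $Q_i:\mathbb R^{n_i^{\rm red}}\to\mathbb R^{n_i'}$, with $Q_0$ and $Q_{L+1}$ identities, such that*
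$$W_i'Q_{i-1}=Q_iW_i^{\rm red},\qquad b_i'=Q_ib_i^{\rm red}\qquad(1\le i\le L+1).$$

Here $W_i^{\rm red},b_i^{\rm red}$ are the compressed parameters of $\theta$. In particular $n_i'\ge n_i^{\rm red}$ in every layer. If equality holds throughout, then $\theta'$ is the compressed network in another orthonormal basis. No genericity is required of $\theta'$.

## 6 Conclusions and Discussion

For radial networks, the optimality of QR compression is decided by two elementary identities for the activation. If neither holds, orthogonal changes of basis generically account for all continuous redundancy in the compressed architecture. In that case the failure of the algorithm to narrow an encoder is a property of the function computed, and not a shortcoming of the algorithm.

Our results have three limitations. First, we assume one fixed activation, an affine output layer, and no hidden layer of width one. Second, we have only bounds on $\nu$ for degenerate activations, and for scaling or conic activations with non-expanding widths. Third, Theorem 7 is proved for two activations and for competitors of no greater depth. It would be interesting to classify the activations with discrete hidden symmetries, of which periodic $\phi$ give examples.

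## References

- G. Bird. Isotropic activation functions enable deindividuated neurons and adaptive topologies. arXiv:2602.23405, 2026.
- A. Buium. *Differential Function Fields and Moduli of Algebraic Varieties*. Springer, 1986.
- C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 1994.
- I. Ganev, T. van Laarhoven and R. Walters. Universal approximation and model compression for radial neural networks. arXiv:2107.02550, 2021.
- E. Grigsby, K. Lindsey and D. Rolnick. Hidden symmetries of ReLU networks. *ICML*, 2023.
- M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.
- R. Kalman. Mathematical description of linear dynamical systems. *J. SIAM Control*, 1963.
- J. Kileel, M. Trager and J. Bruna. On the expressive power of deep polynomial neural networks. *NeurIPS*, 2019.
- D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins and H. Tanaka. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. *ICLR*, 2021.
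- S. Sabour, N. Frosst and G. Hinton. Dynamic routing between capsules. *NeurIPS*, 2017.
- V. Shahverdi, G. L. Marchetti and K. Kohn. Learning on a razor's edge: identifiability and singularity of polynomial neural networks. arXiv:2505.11846, 2025.
- H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 1992.
- K. Usevich, R. Borsoi, C. Dérand and M. Clausel. Identifiability of deep polynomial neural networks. arXiv:2506.17093, 2025.
- V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. arXiv:2006.11727, 2020.
- B. Zhang and R. Sennrich. Root mean square layer normalization. *NeurIPS*, 2019.
- B. Zhao, R. Walters and R. Yu. Symmetry in neural network parameter spaces. arXiv:2506.13018, 2025.

## Appendix A. Organization of the appendices

Appendix B treats networks with one input and one output, and contains most of the work. Appendix C deduces Theorem 3 by restricting a general network to lines, and constructs the hidden symmetries. Appendix D proves Corollary 5 and Theorem 7.

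## Appendix B. Networks with one input

### B.1 Notation

Here $n_0=n_{L+1}=1$ and $L\ge1$. The hidden widths are at least $2$ but need not be reduced. The parameter $\theta$ ranges over the open set where the input $0$ is regular. Statements about almost every $\theta$ are proved one layer at a time, using Fubini's theorem.

We regard functions of $x$ as complex meromorphic germs at $0$, and $u\cdot v$ is the bilinear dot product. Put
$$\tau_i=\phi(s_i),\qquad K_i=\mathbb C\big(x,\ \phi(s_j),\ \phi'(s_j):j\le i\big).$$
The field $K_i$ contains $s_{i+1}$, the coordinates of $y_i$ and $z_{i+1}$, and their derivatives in any direction $\dot\theta$. In the last layers we drop indices:
$$y=y_{L-1},\qquad z=Wy+b,\qquad s=z\cdot z,\qquad f=w\cdot z,\qquad F=f\phi(s)+c.$$

Write $\omega=\phi'/\phi$. Fix a countable algebraically closed field $k_0\subset\mathbb C$ containing the coefficients of $\omega$ if it is rational, and those of the minimal polynomial of $\phi$ if $\phi$ is algebraic.

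For almost every $\theta$, the vectors $z_i$ and $dz_i/dx$ are linearly independent and not orthogonal at $0$, and $\tau_i(0)\ne0$. Consequently $s_i$ is nonconstant and $dy_i/dx\neq0$ at $0$. This follows by induction: if $dy_{i-1}/dx\ne0$ at $0$, then those two vectors take arbitrary values as $(W_i,b_i)$ varies.

### B.2 Each layer is independent of the earlier ones

**Lemma 8.** *For almost every $\theta$ and every $i$, the following holds. If monomials $\chi_1,\dots,\chi_N$ in $\phi$ and $\phi'$ are linearly independent over the rational functions, then $\chi_1(s_i),\dots,\chi_N(s_i)$ are linearly independent over $K_{i-1}$.*

*Proof.* Fix the first $i-1$ layers and the nonzero vector $a=z_i(0)$, so that $z_i=a+W_i(y_{i-1}-y_{i-1}(0))$. After clearing denominators, the coefficients of a relation lie in one of countably many finite-dimensional spaces $E$ of holomorphic germs, none depending on $W_i$. Choose a basis $e_l=x^{m_l}(1+O(x))$ of $E$ with distinct exponents $m_l$.

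The Taylor coefficients of the products $e_l\,\chi_j(s_i)$ are polynomials in $W_i$. It therefore suffices to find one *complex* matrix $W_i$ for which these products are linearly independent over $\mathbb C$.

Since $n_i\ge2$, there is a real vector $a^\perp$ orthogonal to $a$ and of the same length. The vector $v=(a+\sqrt{-1}\,a^\perp)/(2|a|^2)$ satisfies $v\cdot v=0$ and $2a\cdot v=1$. Choose a linear form $\ell$ with $\ell(y_{i-1}-y_{i-1}(0))=x+O(x^2)$, and set $W_i=\epsilon^{-1}v\ell$. Then $s_i=|a|^2+\epsilon^{-1}(x+O(x^2))$. Substituting $x=\epsilon\zeta$ and letting $\epsilon\to0$ gives
$$\epsilon^{-m_l}e_l\,\chi_j(s_i)\longrightarrow\zeta^{m_l}\chi_j(|a|^2+\zeta)$$
coefficientwise. The limits are linearly independent by hypothesis. Hence so are the products, for small $\epsilon$. ∎

### B.3 The curves of an algebraic activation

In this subsection $\phi$ is algebraic. Then $K_i=\mathbb C(x,\tau_1,\dots,\tau_i)$ is the function field of a smooth projective curve $C_i$.

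We use the following standard facts, counting with multiplicity. A nonzero function on a curve has as many zeros as poles, and this number is its degree. Degrees multiply under composition. A ratio of two functions whose polar divisors are at most $E$ has degree at most $\deg E$.

Let $D=\sum D_p\,p$ be the polar divisor of $y$ on $C_{L-1}$, meaning the maximum of the polar divisors of its coordinates. Put $\Delta=\deg D\ge1$.

**Lemma 9.** *For almost every $\theta$:*

1. *$K_i=\mathbb C(x,y_i)$ for all $i$, and $K_L=\mathbb C(x,F)$.*
2. *The polar divisors of $f$ and $s$ are $D$ and $2D$, and the vector $z$ vanishes nowhere.*
3. *For each $a\in k_0$, the zeros of $s-a$ are simple, have distinct $x$-coordinates, and are not zeros of $f$. The zeros of $f$ and of $s-a$ avoid any prescribed finite set depending only on the first $L-1$ layers.*

*Proof.* (1) Suppose that $K_{i-1}=\mathbb C(x,y_{i-1})$. Two distinct $\mathbb C(x)$-embeddings of $K_{i-1}$ in an algebraic closure send $(1,y_{i-1})$ to nonproportional vectors. For generic $M_i$ they therefore differ on the ratio of the first two coordinates of $z_i$. So this ratio generates $K_{i-1}$ over $\mathbb C(x)$. It is also a ratio of coordinates of $y_i$. Hence $\mathbb C(x,y_i)$ contains $K_{i-1}$, and then $\tau_i$. In the same way, a generic affine function of $y_L$ generates $K_L$ over $\mathbb C(x)$.

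(2) If $v\ne0$ is the leading coefficient of $y$ at a point of $D$, then generically $Wv\cdot Wv\ne0$ and $w\cdot Wv\ne0$. The image of $Wy$ is a curve in a space of dimension at least $2$, so it misses a generic $-b$.

(3) The map $(p,b)\mapsto s(p)$ is a submersion wherever $z\ne0$. By generic smoothness, $a$ is a regular value of $s$ for generic $b$. As $z$ does not vanish, a generic $w$ makes $f$ nonzero at any countable set of points fixed beforehand. Likewise a generic $b$ gives $s\ne a$ on a fixed finite set.

For the $x$-coordinates, consider pairs $p\ne q$ with $x(p)=x(q)$. They form a set of dimension at most one. By (1), after discarding finitely many points, $y(p)$ and $y(q)$ are finite and distinct for every pair. Then $(W,b)\mapsto(z(p),z(q))$ is onto, so the condition $s(p)=s(q)=a$ has codimension two. A generic $(W,b)$ satisfies it for no pair. ∎

**Lemma 10.** *For almost every $\theta$ and every $\dot\theta$ with $\dot F=0$, there is a derivation $\delta$ of $K_{L-1}$ such that*
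$$\delta k_0=0,\qquad\delta\mathbb C\subseteq\mathbb C,\qquad\delta x=0,\qquad\delta f=\dot f,\qquad\delta s=\dot s,$$
*and $\delta$ preserves the local ring of every point of $C_{L-1}$.*

*Proof.* For almost every $\theta$, its coordinates are algebraically independent over $k_0$. So the field $\mathbb C$ has a derivation $\delta$ over $k_0$ with $\delta\theta=\dot\theta$. Extend it to $\mathbb C(x)$ by $\delta x=0$, and then uniquely to $K_L$. The extension preserves each $K_i$.

Differentiating the minimal polynomial of $\phi$ gives $\delta\tau_i=\phi'(s_i)\,\delta s_i$. By induction, $\delta$ agrees with the dot on $z_i$, $s_i$, $y_i$, $f$ and $F$. In particular $\delta F=0$.

Apply $\delta$ to the monic minimal polynomial of $F$ over $\mathbb C(x)$. The result has lower degree and vanishes at $F$, so $\delta$ kills every coefficient. Writing these coefficients in lowest terms with monic denominators shows that they lie in $k_1(x)$, where $k_1=\ker(\delta|_{\mathbb C})$ is algebraically closed.

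By Lemma 9(1), $C_L$ is therefore the base change of the smooth projective curve over $k_1$ with function field $k_1(x,F)$. On an affine chart with coordinate ring $\mathbb C\otimes_{k_1}R$, the derivation acts as $\delta\otimes1$. It preserves this ring and its localizations. Each local ring of $C_{L-1}$ is the intersection of $K_{L-1}$ with a local ring of $C_L$, which finishes the proof. ∎

If $\pi$ is a uniformizer at $p$ and $u\ne0$, the lemma gives
$$\frac{\delta u}{u}=\operatorname{ord}_p(u)\,\frac{\delta\pi}{\pi}+(\text{regular at }p). \tag{2}$$
Thus $\delta u/u$ has at most simple poles. Call $p$ *fixed* if $\delta\pi/\pi$ is regular at $p$. When $\operatorname{ord}_pu\ne0$, this is equivalent to $\delta u/u$ being regular at $p$.

Poles of $x$ are fixed, since $\delta x=0$. So are the other ramification points of $x$. Indeed, at such a point $u=x-x(p)$ has order at least $2$ and $\delta u$ is constant, so (2) forces $\delta u=0$.

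### B.4 Removing the last layer

We return to a general analytic $\phi$.

**Proposition 11.** *Suppose that $\phi$ is not degenerate. For almost every $\theta$ and every $\dot\theta$ with $\dot F=0$, there is a constant $\kappa$ such that*
$$\dot c=0,\qquad\dot f=\kappa f,\qquad\omega(s)\,\dot s=-\kappa.$$
*Unless $\phi$ is scaling, $\kappa=0$.*

*Proof.* The hypothesis reads
$$\dot f\,\phi(s)+f\dot s\,\phi'(s)+\dot c=0. \tag{3}$$

**Case 1: $\omega$ is not rational.** Then $\phi$ is not rational. If $1,\phi,\phi'$ are independent over the rational functions, Lemma 8 gives $\dot f=\dot s=\dot c=0$.

Otherwise $\phi'=P\phi+R$, with $P,R$ rational and $R\ne0$. Lemma 8, applied to $1$ and $\phi$, gives
$$\dot f+fP(s)\dot s=0,\qquad fR(s)\dot s=-\dot c.$$
It suffices to show that $\dot c=0$. If not, $1/f$ lies in the span of the functions $R(s)\dot s$, taken over all directions. This is a finite-dimensional space that does not depend on $w$.

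Write $f=z^{(1)}(w_1+g)$, where $z^{(1)}$ is the first coordinate of $z$ and $g$ does not depend on $w_1$. Generically $g$ is nonconstant, because $z$ and $dz/dx$ are independent at $0$. The functions $1/f$ for distinct values of $w_1$ are then linearly independent. So only finitely many values of $w_1$ allow $\dot c\ne0$.

**Case 2: $\omega=A/B$, with $A,B$ coprime polynomials.** We first realize $f,s,\dot f,\dot s$ as functions on a curve over an algebraically closed field, with an effective divisor $D$ of degree $\Delta\ge1$, so that:

- (a) $f$ and $s$ have polar divisors $D$ and $2D$;
- (b) $f$ has no common zero with $s-a$, for any $a\in k_0$;
- (c) $\dot f$ and $\dot s$ are regular outside $D$, while $\dot f/f$ and $\dot s/s$ have at most simple poles on $D$.

These imply that $\dot f$ has at most $2\Delta$ poles and $\dot s$ has at most $3\Delta$.

If $\phi$ is algebraic, use $C_{L-1}$ together with Lemmas 9 and 10.

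If $\phi$ is transcendental and $L\ge2$, then $\tau=\tau_{L-1}$ is transcendental over $K_{L-2}$ by Lemma 8. Use the projective line with coordinate $\tau$ over the algebraic closure of $K_{L-2}$, and take $D=\infty$. We have $z=\tau u+b$ with $u=Wz_{L-1}$. Since $\dot\tau=\tau\,\omega(s_{L-1})\dot s_{L-1}$, we also have $\dot z=\tau\tilde u+\dot b$ with $\tilde u$ defined over $K_{L-2}$. This gives (c). Generically $u\cdot u$ and $w\cdot u$ are nonzero at $x=0$, which gives (a). At the zero of $f$, the vector $z$ equals $b-u\,(w\cdot b)/(w\cdot u)$. Its squared norm at $x=0$ is a nonconstant polynomial in $b$, so it generically avoids $k_0$. This gives (b). If $L=1$, the same argument applies over $\mathbb C$ with $\tau=x$ and $u=W$.

*Step 1: $\dot c=0$.* If $\phi$ is not rational, this follows from Lemma 8, since (3) is a relation between $1$ and $\phi(s)$ over $K_{L-1}$. So suppose that $\phi$ is rational and, for a contradiction, that $\dot c=-1$:
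$$\dot f\,\phi(s)+f\dot s\,\phi'(s)=1. \tag{4}$$

Let $a$ be a finite pole of $\phi$. Both $1/\phi'$ and $\phi/\phi'$ vanish at $a$. Solving (4) for $\dot s$ and using (b), we find that
$$\dot s/(s-a)\ \text{ is regular outside }D. \tag{5}$$
Two distinct finite poles would give $\dot s$ at least $4\Delta$ zeros, so $\dot s=0$. Then $\dot f=1/\phi(s)$ would have degree at least $4\Delta$, which is impossible. So $\phi$ has at most one finite pole. Call it $a$, and let $e$ be its order.

Let $\mu\in\mathbb Z$ be the order of growth of $\phi$ at infinity. The function $u=f\phi(s)$ has order $-(1+2\mu)D_p\ne0$ at $p\in D$, and (4) says that $\delta u/u=1/u$.

Suppose that $\mu<0$. By (2), we must have $\mu=-1$, every $D_p$ equal to $1$, and no point of $D$ fixed. For $L=1$ this fails, since $D$ is the pole of $x$. For $L\ge2$, nondegeneracy gives $e\ge2$. Then $y=\phi(s_{L-1})z_{L-1}$ has a multiple pole at each zero of $s_{L-1}-a$, by Lemma 9(2) for the previous layer. This is again a contradiction.

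Hence $\mu\ge0$, and every point of $D$ is fixed. So $\dot f/f$ and $\dot s/s$ are regular on $D$, and $\dot f$ has polar divisor at most $D$. Two possibilities remain.

- *$\phi'$ has a finite zero $a_*$.* By (4), $\phi(a_*)\dot f-1$ vanishes at the $2\Delta$ zeros of $s-a_*$, so it vanishes identically. At a zero $p$ of $f$, the values $\phi(s(p))$ and $\phi'(s(p))$ are finite by (b), and (4) gives $\phi(s(p))=\phi(a_*)$. Thus $s(p)\in k_0$, contradicting (b).
- *$\phi'$ has no finite zero.* As $\phi$ is not affine, $\phi(s)=c_0+c_1(s-a)^{-e}$ with $e\ge1$ and $c_1\ne0$. By (5), $\eta=\dot s/(s-a)$ has no poles, so it is constant. Equation (4) becomes
$$(c_0\dot f-1)(s-a)^e=c_1(e\eta f-\dot f).$$
The right side has at most $\Delta$ poles and vanishes at $2\Delta$ points, so both sides are zero. This gives $c_0e\eta f=1$, although $f$ is nonconstant.

Therefore $\dot c=0$.

*Step 2: activations that are not scaling.* Now (3) says that the function $\kappa=\dot f/f$ equals $-\omega(s)\dot s$. Outside $D$, the first expression can have poles only at zeros of $f$, and the second only at zeros of $B(s)$. By (b) and (c), $\kappa$ is regular outside $D$ and has at most $\Delta$ poles.

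From $B(s)\kappa=-A(s)\dot s$, the function $\kappa$ vanishes on a divisor of degree $2\Delta\deg A$, and $\dot s$ on a divisor of degree $2\Delta\deg B$. If $\phi$ is not scaling, then $\deg A\ge1$ or $\deg B\ge2$. So one of $\kappa$ and $\dot s$ is zero, and hence both are.

*Step 3: scaling activations.* We show that $\kappa$ is constant. If $\phi$ is transcendental, $\dot f$ has degree at most one in $\tau$. So $\kappa$ has no poles and does not depend on $\tau$. Setting $\tau=0$ gives $\kappa=(\dot w\cdot b+w\cdot\dot b)/(w\cdot b)$.

If $\phi$ is algebraic, then $\omega(s)=\gamma/(s-a)$, and it suffices to show that every $p\in D$ is fixed. Applying (2) to $\delta f/f+\gamma\,\delta s/(s-a)=0$ shows that $(1+2\gamma)\,\delta\pi/\pi$ is regular. This settles $\gamma\ne-1/2$.

Let $\gamma=-1/2$. If $L=1$, then $p$ is the pole of $x$. If $L\ge2$, then $y$ is a constant multiple of $z_{L-1}/\sqrt{s_{L-1}-a}$. By Lemma 9 for the previous layer, its poles lie over simple zeros of $s_{L-1}-a$. They are therefore ramification points of $x$. In both cases $p$ is fixed. ∎

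### B.5 Quadratic relations

**Proposition 12.** *Suppose that $\phi$ is not degenerate. For almost every $\theta$, the following holds. Let $g_0,g_1,g_2$ be germs, with $g_j$ a polynomial of degree at most $j$ in $y$, such that*
$$g_0+g_1\phi(s)+g_2\phi(s)^2=0.$$
*If $g_0=0$, then $g_1=g_2=0$. If $g_0\ne0$, then $\phi$ is conic.*

*Proof.* If $1,\phi,\phi^2$ are independent over the rational functions, apply Lemma 8. Otherwise $\psi=1/\phi$ is rational or quadratic over that field, and we work on $C_{L-1}$. The polar divisor of $g_j$ is at most $jD$, and
$$g_0\psi(s)^2+g_1\psi(s)+g_2=0.$$

Suppose that $\psi$ is not rational, so that $\psi^2=P\psi+R$ with $P,R$ rational. Lemma 8 gives $g_1=-g_0P(s)$ and $g_2=-g_0R(s)$, which proves the first claim. If $g_0\ne0$, the bounds on the poles force $P$ to be constant and $R$ to be affine. Since $\psi$ is nonconstant, so is $R$, and $\phi$ is conic.

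Suppose that $\psi$ is rational, so that $\psi(s)$ has degree at least $2\Delta$. If $g_0\ne0$, the quadratic equation bounds its polar divisor by $D$, a contradiction. So $g_0=0$. If $g_1\ne0$, then $\psi(s)=-g_2/g_1$ has degree at most $2\Delta$, so $\psi$ has degree one. A finite pole of $\psi$ would give $g_1$ at least $2\Delta$ zeros. Hence $\psi$ is affine, which is excluded. ∎

## Appendix C. Proof of Theorem 3

### C.1 Restriction to lines

Restrict the first output of a network to the line $p+xq$, where $p$ is regular. The result is a network as in Appendix B, with first layer $(W_1q,\,W_1p+b_1)$. Its parameters depend submersively on $(\theta,p,q)$ when $q\ne0$. So for almost every $\theta$, the conclusions of Appendix B hold on almost every such line, for the network and for its truncations. Identities obtained on these lines hold on $U$ by continuity.

We may assume that $M_1,\dots,M_L$ have full row rank. Shrinking $U$ can only increase $\nu$, so for the upper bound we take $U$ to be a ball.

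### C.2 The upper bound

Suppose that $\phi$ is not degenerate. Let $\mathcal Q_i$ be the space of polynomials of degree at most two on $\mathbb R^{n_i}$ that vanish on $y_i(U)$.

**Lemma 13.** *For almost every $\theta$, the space $\mathcal Q_i$ contains no nonzero affine polynomial, and $\dim\mathcal Q_i\le\varepsilon_{\rm con}\,i$.*

*Proof.* We have $\mathcal Q_0=0$. Let $G=G_0+G_1+G_2\in\mathcal Q_i$, split into homogeneous parts, so that
$$G_0+G_1(z_i)\phi(s_i)+G_2(z_i)\phi(s_i)^2=0.$$
By Proposition 12, $G_0=0$ unless $\phi$ is conic. If $G_0=0$, the same proposition shows that the polynomials $G_1(M_i(1,\cdot))$ and $G_2(M_i(1,\cdot))$ lie in $\mathcal Q_{i-1}$. Since $M_i$ is onto, they determine $G_1$ and $G_2$. By induction $G_1=0$.

Thus the elements of $\mathcal Q_i$ without constant term are quadratic forms, and they form a space of dimension at most $\dim\mathcal Q_{i-1}$. This gives the bound. If $G\in\mathcal Q_i$ is affine, its product with a coordinate lies in $\mathcal Q_i$ and has no constant term, so it is a quadratic form. Hence $G_0=0$, and then $G=0$. ∎

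We prove the bound on $\nu$ by induction on $L$. It is clear for $L=0$. Write the first output as $f\phi(s_L)+c$. Then $f$ is computed by a network $\theta^-$ with $L-1$ hidden layers and output layer $(w^TW_L,\ w\cdot b_L)$. The map $\theta\mapsto\theta^-$ is a submersion where $w\ne0$, so the inductive hypothesis applies to $\theta^-$ for almost every $\theta$.

Consider the directions with $\dot F=0$ on $U$. By Proposition 11, $\dot f/f$ is constant along almost every line, and hence equals a constant $\kappa$ on $U$. We impose three successive linear conditions.

1. We require $\kappa=0$. This has codimension at most $\varepsilon_{\rm sc}$, and gives $\dot f=\dot s_L=0$.
2. We require the induced direction at $\theta^-$ to be tangent to its orbit. This has codimension at most $\nu(\theta^-,U)$. After subtracting a direction tangent to the orbit of $\theta$, the first $L-1$ layers do not vary.
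3. Put $S=\dot M_L^TM_L+M_L^T\dot M_L$. Since $\dot s_L=0$, the polynomial $(1,y)^TS(1,y)$ lies in $\mathcal Q_{L-1}$. We require $S=0$. This has codimension at most $\varepsilon_{\rm con}(L-1)$.

Suppose that all three hold. If $M_Lv=0$, then $M_L^T\dot M_Lv=0$, and so $\dot M_Lv=0$. Hence $\dot M_L=\Omega M_L$ for some $\Omega$, and $S=0$ makes $\Omega$ skew-symmetric. Subtracting the corresponding tangent direction leaves only the output layer varying. Then $\dot W_{L+1}y_L+\dot b_{L+1}=0$ on $U$, and Lemma 13 shows that this variation is zero too. Therefore
$$\nu(\theta,U)\le\nu(\theta^-,U)+\varepsilon_{\rm sc}+\varepsilon_{\rm con}(L-1),$$
which proves the upper bound.

### C.3 Construction of the hidden symmetries

Let $\mathbf n$ be expanding, so that $M_1,\dots,M_L$ are invertible. Identify a symmetric matrix $S$ with the polynomial $S(y)=(1,y)^TS(1,y)$. Suppose that $S$ and a constant $\lambda$ satisfy
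$$\phi'(s_i)\,S(y_{i-1})=\lambda\,\phi(s_i)\quad\text{on }U. \tag{6}$$
Put $T=\frac12M_i^{-T}SM_i^{-1}$, and define a direction by
$$\dot M_i=TM_i,\qquad\dot W_{i+1}=-W_{i+1}(T+\lambda I),$$
with all other components zero. Then $\dot z_i=Tz_i$ and $\dot s_i=S(y_{i-1})$, so $\dot y_i=(T+\lambda I)y_i$. The change in $W_{i+1}$ cancels this, and $\dot F=0$.

If $\phi$ is scaling, then (6) holds for the nonzero polynomial $S(y)=\alpha_0+\alpha_1|M_i(1,y)|^2$, with $\lambda=\gamma$.

Equation (6) also holds for every $S\in\mathcal Q_{i-1}$, with $\lambda=0$. We claim that $\dim\mathcal Q_i\ge i$ when $\phi$ is conic. We have
$$M_i^{-1}y_i=\tau_i\,(1,y_{i-1}).$$
So $\mathcal Q_{i-1}$ embeds in $\mathcal Q_i$ as a space of quadratic forms, by homogenizing and composing with $M_i^{-1}$. The same identity shows that $\tau_i$ is a linear function of $y_i$. Hence the relation
$$|y_i|^2=s_i\tau_i^2=\beta_0\tau_i^2+\beta_1\tau_i+\beta_2$$
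gives another element of $\mathcal Q_i$. It is not a quadratic form, since $(\beta_1,\beta_2)\ne0$. This proves the claim.

As $s_i$ is nonconstant, the scaling solution does not lie in $\mathcal Q_{i-1}$. So layer $i$ supplies a space of matrices $S_i$ of dimension at least $\varepsilon_{\rm sc}+\varepsilon_{\rm con}(i-1)$.

Suppose that a sum of the resulting directions is tangent to the orbit, with skew-symmetric generators $\Omega_j$, and let $i$ be least with $S_i\ne0$. The earlier layers do not vary, so $\Omega_j=0$ for $j<i$. Then $\dot M_i=\Omega_iM_i$, which gives $S_i=\dot M_i^TM_i+M_i^T\dot M_i=0$, a contradiction. Hence $\nu\ge\varepsilon_{\rm sc}L+\varepsilon_{\rm con}\binom L2$.

This construction does not use nondegeneracy, so both parts of Theorem 3 follow. ∎

## Appendix D. Model compression proofs

### D.1 Passing to reduced widths

**Lemma 14.** *If a set of parameters of widths $\mathbf n^{\rm red}$ is null and invariant under change of basis, then its preimage under compression is null.*

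*Proof.* Give $\theta$ independent standard Gaussian entries. In layer $i$ the algorithm factors $[\,b_i\ \ W_iV\,]$, where $V$ has orthonormal columns and depends only on earlier layers. Given those layers, this matrix is standard Gaussian. Its triangular factor, normalized to have positive diagonal, has a density: by Gram–Schmidt its free entries are independent normal and chi variables. The compressed output layer is also Gaussian.

Now apply an independent Haar-random change of basis. By the uniqueness and smoothness of the generic QR decomposition, the result has a density on the reduced parameter space. It lies in the given set with probability zero. By invariance, so does the compressed network. ∎

It therefore suffices to prove Corollary 5 and Theorem 7 for reduced $\mathbf n$.

### D.2 Proof of Corollary 5

Put $d=d(\mathbf n)$. By Theorem 3, almost every $\theta$ has a neighborhood on which some $d$ scalar evaluations of $F_\theta$ form a submersion to $\mathbb R^d$. Countably many such neighborhoods suffice. The same evaluations of $H_\xi$ define a locally Lipschitz map $\mathbb R^p\to\mathbb R^d$, whose image is null. Its preimage under a submersion is null. This proves (1).

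For (2), the quantity $k(l+1)-\binom k2$ increases with $l$, and increases strictly with the integer $k$ for $k\le l+1$. Hence $d((\mathbf n')^{\rm red})<d$. By Theorem 1, the networks of widths $\mathbf n'$ form a family to which (1) applies. ∎

### D.3 Proof of Theorem 7

Primes now denote quantities of the competing network.

**Proposition 15.** *Let $\rho$ be as in Theorem 7. For almost every network $\theta$ as in Appendix B, the following holds. If $\theta'$ has $L'\le L$ hidden layers, has $0$ as a regular input, and computes the same germ $F$, then $L'=L$ and $s_i'=s_i$ for all $i$.*

*Proof.* We use induction on $L$, the case $L=0$ being empty.

**The towers of fields agree.** Put $r_i=\sqrt{s_i}$. For both activations $K_i=K_{i-1}(r_i)$, and likewise for $\theta'$. By Lemma 9, $s_i$ has simple zeros, so $\mathbb C(x,F)=K_L$ has degree $2^L$ over $\mathbb C(x)$. But $F$ lies in $K'_{L'}$, which has degree at most $2^{L'}$. Hence $L'=L$, $K_L'=K_L$, and every step of the second tower has degree $2$.

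By Lemma 9(3), some fiber of $x:C_{i-1}\to\mathbb P^1$ is unramified and contains exactly one zero of $s_i$ and no pole. The corresponding fiber of $C_i$ contains exactly one ramification point, of index $2$. Every automorphism of $K_i$ over $\mathbb C(x)$ fixes that point, so the order of the automorphism group divides $2$.

The only nontrivial automorphism is thus $\sigma_i:r_i\mapsto-r_i$. So $K_{i-1}$ is the only subfield of index $2$ containing $\mathbb C(x)$. Descending from $i=L$, we get $K_i'=K_i$ and $\sigma_ir_i'=-r_i'$ for all $i$.

**Shifted ReLU.** Here $F=(f+c)-tf/r_L$. Comparing the even and odd parts under $\sigma_L$ gives
$$f+c=f'+c',\qquad f/r_L=f'/r_L'.$$
The first identity equates two networks with $L-1$ hidden layers. By induction $s_i'=s_i$ for $i<L$. Hence $s'$ is a polynomial in $x,\tau_1,\dots,\tau_{L-1}$.

The second identity gives $s'f^2=s\,(f+c-c')^2$. By Lemma 9(3), at a zero of $f$ the function $s'$ is finite and $s$ is nonzero. So $c=c'$, and then $s'=s$.

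**Squashing function.** Here $F=fr_L/(1+s)+c$. The even part gives $c=c'$, and then on $C_{L-1}$ we have
$$\frac{f^2s}{(1+s)^2}=\frac{f'^2s'}{(1+s')^2}. \tag{7}$$

Let $D'$ be the polar divisor of $y'_{L-1}$. We claim that $\deg D'\le\deg D$. Let $E$ be the pullback to $C_i$ of the polar divisor of $y'_{i-1}$. Both $z_i'r_i'$ and $1+s_i'$ have polar divisors at most $2E$. So the polar divisor of $y_i'=z_i'r_i'/(1+s_i')$ is at most $\operatorname{div}(1+s_i')+2E$. Its degree therefore grows by a factor of at most $4$ per layer. For $\theta$ the factor is exactly $4$, since $z_ir_i$ does not vanish at the zeros of $1+s_i$. This proves the claim.

Define effective divisors
$$Z_f=\operatorname{div}f+D,\qquad Z_0=\operatorname{div}s+2D,\qquad Z_1=\operatorname{div}(1+s)+2D,$$
and their primed versions using $D'$. By (7),
$$2Z_f+Z_0-2Z_1=2Z_f'+Z_0'-2Z_1'.$$
The three unprimed divisors have disjoint supports, so $Z_1\le Z_1'$. Comparing degrees gives $Z_1=Z_1'$ and $\deg D=\deg D'$. Every point of $Z_0$ is simple, so by parity it occurs in $Z_0'$. Hence $Z_0=Z_0'$.

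It follows that $1+1/s'=a(1+1/s)$ for a constant $a$. The function
$$u=s/s'=a+(a-1)s$$
has divisor $2D'-2D$. If $L=1$, then $D'=D$, so $u$ is constant and $a=1$.

If $L\ge2$, then $\sigma_{L-1}$ negates both $y_{L-1}$ and $y'_{L-1}$. It therefore preserves $D$ and $D'$, so $u$ is even or odd under $\sigma_{L-1}$. But generically the odd part $2b\cdot Wy$ of $s$ is nonzero, and its even part $Wy\cdot Wy+b\cdot b$ is nonconstant. This again forces $a=1$.

Thus $s'=s$. Taking positive square roots at $0$ gives $r_L'=r_L$, and so $f'=f$. The inductive hypothesis, applied to $f$, completes the proof. ∎

We now prove Theorem 7. Let $U$ be the open set on which the two networks agree. Both activations vanish wherever $|v|^2\notin J$. If some $s_i'$ avoided $J$ on an open subset of $U$, then $F$ would be constant there, contradicting Lemma 13. So we can shrink $U$, one layer at a time, until it is regular for $\theta'$ as well. Restricting to lines as in Appendix C.1, Proposition 15 gives $L'=L$ and $s_i'=s_i$ on $U$.

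Suppose inductively that $y_{i-1}'=Q_{i-1}y_{i-1}$ on $U$, and put $N=[\,b_i'\ \ W_i'Q_{i-1}\,]$. Then
$$|N(1,y_{i-1})|^2=|M_i(1,y_{i-1})|^2\quad\text{on }U.$$
Neither activation is conic, so Lemma 13 gives $N^TN=M_i^TM_i$. Since $M_i$ is onto, $N=Q_iM_i$ for an isometric embedding $Q_i$. This is the required identity in layer $i$, and it implies $y_i'=Q_iy_i$.

Finally, $(W_{L+1}'Q_L-W_{L+1})y_L+b'_{L+1}-b_{L+1}=0$ on $U$. By Lemma 13 both coefficients vanish. ∎
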